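# Chords and Local Cones: A short correctness proof for Equality Set Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Equality Set Projection (ESP), due to Jones, Kerrigan and Maciejowski, projects a bounded polytope in halfspace form by walking from facet to facet of the projection. We give a short, self-contained proof that ESP, run in exact arithmetic and with a few small corrections, terminates with probability one and reports every facet exactly once. The origin is taken to be interior to the projection, which can always be arranged, and the input may be degenerate and redundant. The main step is that every point satisfying the reported inequalities lies on a chord whose ends are on reported facets. This replaces polarity and Balinski's theorem, and it needs neither generic paths nor topology. For non-degenerate input we also recover the bound on the number of linear programs, which is linear in the number of facets of the projection.

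## 1 Introduction

Eliminating variables from a system of linear inequalities is a basic task in control and optimisation. Geometrically, it asks for the facets of the projection of a polytope. The ESP algorithm of Jones, Kerrigan and Maciejowski [9] finds them without listing vertices. It locates one facet and then repeatedly crosses a ridge to reach another.

The main theorem of [9, Thm 22] is that this process stops and misses no facet. Its proof passes to the polar polytope and invokes Balinski's theorem. It also relies on three subroutines, whose analysis is built on the face lattice and occupies three further sections.

In this paper we prove the theorem, subroutines and degenerate cases included, from the two textbook facts in Proposition 1. There are two ideas.

- **Chords.** Let $K$ be the polyhedron defined by the inequalities found when the search stops. Each of their hyperplanes meets $K$ in a facet of the projection. Every point of $K$ lies between two of these facets, and so belongs to the projection.
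- **Local cones.** The constraints active at a point define a cone, and projecting this cone gives the corresponding cone of the projection. At a ridge that cone is a wedge, so the linear program (LP) for crossing the ridge can be solved by inspection.

We work in exact arithmetic. The printed algorithm needs a few small corrections, which are listed in Appendix B, and "ESP" always means the corrected algorithm.

### 1.1 Related Work

The facet-to-facet search is the gift-wrapping method of Chand and Kapur [7]. Related methods appear in [3, 8, 14], and [11] modifies the way ESP handles degeneracy. Such a search is complete because of a classical fact: any two facets of a polytope of dimension at least two are joined by a chain of neighbouring facets. The arguments that we know for this fact, or for completeness criteria of the same kind, fall into three classes.

The first class uses polarity and the connectivity of the vertex graph, usually quoted as Balinski's theorem [4], as in [5, 9]. The improving-edge argument of the simplex method can replace that theorem. One still needs the correspondence between faces under polarity, and the fact that a non-optimal vertex has an improving edge. The latter is proved with vertex figures in [2, 15].

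The second class follows a line or path in general position. Examples are line shellings [6] and the recent covering criterion of [1]. Here one must show that the path can avoid small faces, and then analyse each crossing.

The third class is topological, and includes the homological completeness test of Joswig and Ziegler [10].

Lemma 3 below needs none of these tools. Its chord is borrowed from the standard proof that a convex body is the convex hull of its boundary; see [12, Thm 18.4]. We have not seen that device applied to the polyhedron of reported inequalities, although so short an argument may be folklore. Lemmas 2 and 4 are standard and are proved for completeness. The description of the supporting hyperplanes at a ridge as a one-parameter family is also used in [5, 9, 14]. The algorithm, its LPs and the use of equality sets are those of [9]. Our contribution is the proof.

Section 2 gives the geometry, and Section 3 states the algorithm and proves the main theorem. Sections 4 to 6 verify the subroutines, Section 7 counts the LPs and Section 8 concludes. Appendix A removes the assumption on the origin, and Appendix B lists the corrections.

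## Notation

The input is a polytope, that is, a bounded polyhedron,

$$P=\{z=(x,y)\in\mathbb R^d\times\mathbb R^k \mid Az=Cx+Dy\le b\},$$

with $q$ rows. We put $\pi(x,y)=x$ and $Q=\pi(P)$, and say that $z$ lies *above* $\pi z$. The *slack* of row $i$ is $b_i-A_iz$, and $\operatorname{act}(z)$ is the set of rows with zero slack at $z$. For a set $\mathsf B$ of rows,

$$T_{\mathsf B}=\{z\mid A_{\mathsf B}z\le b_{\mathsf B}\},\qquad M_{\mathsf B}=\{z\mid A_{\mathsf B}z=b_{\mathsf B}\}.$$

The columns of $\mathsf N(D)$ form a basis of the nullspace of $D$, and $D^\dagger$ is the pseudo-inverse. Except in Appendix A, the origin is assumed to be interior to $Q$.

## 2 Polytopes and Projections

We take only the following facts from the literature.

**Proposition 1.** *[13, §12.2 and Thms 8.1, 8.2]*

1. *The projection of a polytope is a polytope.*
2. *Let a polytope of full dimension in an affine space be given by finitely many affine inequalities. Each of its facets is the set of its points at which one of these inequalities is tight. Choosing one such inequality for each facet gives an irredundant description of the polytope.*

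Thus $Q$ has an irredundant description

$$Q=\{x\mid s_F(x)\ge0\text{ for all facets }F\},\qquad s_F(x)=1-g_F^Tx .$$

We write $H_F$ for the hyperplane $s_F=0$.

### 2.1 Facets and Ridges

In this subsection $d\ge2$. A *ridge* is a facet of a facet of $Q$, and two facets with a common ridge are *neighbours*.

**Lemma 2.** *Each ridge $R$ of a facet $F$ lies in exactly one other facet $G$. It equals $F\cap G$ and is a ridge of $G$. Moreover,*

$$F=\{x\in H_F\mid s_G(x)\ge0\text{ for all neighbours }G\text{ of }F\}.\tag{1}$$

*Proof.* Within $H_F$, the facet $F$ is described by the inequalities $s_G\ge0$ with $G\ne F$. By Proposition 1, each ridge $R$ of $F$ has the form $F\cap H_G=F\cap G$, and these inequalities suffice. This gives (1). The set $R=G\cap H_F$ is a face of $G$ of dimension $d-2$, so it is a ridge of $G$.

Since $0\notin H_F$, the ridge $R$ contains $d-1$ linearly independent vectors. The vectors $g$ with $g^Tx=1$ on $R$ therefore form a line. If three facets contained $R$, one of their vectors $g$ would lie between the other two, and its inequality would be redundant. □

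The next lemma is the reason that the search misses nothing.

**Lemma 3.** *(Chord lemma) A non-empty set $\mathcal F$ of facets that contains all neighbours of its members contains every facet of $Q$.*

*Proof.* Let $K=\{x\mid s_F(x)\ge0\text{ for all }F\in\mathcal F\}\supseteq Q$. By (1), $K\cap H_F=F$ for every $F\in\mathcal F$.

Take a line that lies in one of these hyperplanes and meets its facet, and let $v\neq0$ be its direction. The facet is bounded, so the line leaves $K$ in both directions. Hence the numbers $g_F^Tv$, $F\in\mathcal F$, take both signs.

It follows that for any $x\in K$, the line $x+\mathbb Rv$ meets $K$ in a bounded segment. Each end of this segment lies in some $K\cap H_F=F\subseteq Q$, so $x\in Q$ by convexity. Thus $K=Q$, and by irredundancy $\mathcal F$ omits no facet. □

### 2.2 Equality Sets and Local Cones

We now relate $Q$ to the rows of $P$. Solving for $y$ shows that

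$$\pi(M_{\mathsf B})=\{x\mid \mathsf N(D_{\mathsf B}^T)^T(b_{\mathsf B}-C_{\mathsf B}x)=0\},\tag{2}$$

so this set can be computed by linear algebra.

**Lemma 4.** *(Local cones) Let $p\in P$ and $\mathsf B=\operatorname{act}(p)$. Then*

$$T_{\mathsf B}=\{p+\lambda(z-p)\mid z\in P,\ \lambda\ge0\},$$

$$\pi(T_{\mathsf B})=\{x\mid s_F(x)\ge0\text{ for all facets }F\ni\pi p\}.$$

*Furthermore, $\pi(M_{\mathsf B})\subseteq H_F$ for every facet $F\ni\pi p$.*

*Proof.* A short step from $p$ towards a point stays in $P$ exactly when that point satisfies the rows active at $p$. This is the first formula. The same formula holds for $Q$ at $\pi p$, and $\pi$ is a linear map of $P$ onto $Q$, which gives the second. Finally, if $F\ni\pi p$, the affine function $s_F\circ\pi$ is non-negative on the affine set $M_{\mathsf B}\subseteq T_{\mathsf B}$ and zero at $p$. It is therefore zero throughout $M_{\mathsf B}$. □

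Let $X$ be a facet or a ridge, and let $\widehat X$ be the set of points of $P$ above $X$. The *equality set* $\mathsf E(X)$ consists of the rows whose slack vanishes on all of $\widehat X$.

A *centre* of $X$ is a point $p\in\widehat X$ at which each slack and each function $s_F\circ\pi$ is positive, unless it vanishes on all of $\widehat X$. A centre exists: average one witness for each function that does not vanish identically. At a centre, $\operatorname{act}(p)=\mathsf E(X)$, and $\pi p$ lies only on the facets that contain $X$.

**Corollary 5.** *We have $\widehat X=P\cap M_{\mathsf E(X)}$, so $\mathsf E(X)$ determines $X$. For a facet $F$, we have $\pi(M_{\mathsf E(F)})=H_F$.*

*Proof.* Lemma 4 at a centre gives $X\subseteq\pi(M_{\mathsf E(X)})\subseteq H_F$ for each facet $F\supseteq X$. Both claims follow, since $X$ is the intersection of these facets and a facet spans its hyperplane. □

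A neighbourhood in $M_{\mathsf E(F)}$ of a centre of $F$ lies in $P$. Hence, for $\mathsf E=\mathsf E(F)$,

$$\dim\widehat F=\dim M_{\mathsf E}=d+k-\operatorname{rank}A_{\mathsf E}=(d-1)+(k-\operatorname{rank}D_{\mathsf E}).\tag{3}$$

We call $F$ *non-degenerate* if $\dim\widehat F=d-1$, or equivalently if $\pi$ is injective on $M_{\mathsf E}$. The equality set of such a facet can be read from a single point.

**Lemma 6.** *Let $z\in P$, and suppose that $\pi z$ lies on exactly one facet $G$. Then $G$ is non-degenerate if and only if $z$ is the only point of $P$ above $\pi z$. In that case $\operatorname{act}(z)=\mathsf E(G)$.*

*Proof.* If $G$ is non-degenerate, then $\pi$ is injective on $\widehat G$, so $z$ is unique.

Conversely, suppose that $z$ is unique, and let $p$ be a centre of $G$. For small $\delta>0$, the point $\pi z+\delta(\pi z-\pi p)$ lies in $G$, so some $z'\in\widehat G$ lies above it. The point $(z'+\delta p)/(1+\delta)$ of $P$ lies above $\pi z$, so it equals $z$. Hence $\operatorname{act}(z)=\mathsf E(G)$. A neighbourhood of $z$ in $M_{\mathsf E(G)}$ then lies in $P$, and the uniqueness of $z$ forces $\pi$ to be injective on $M_{\mathsf E(G)}$. □

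## 3 Algorithm Outline

ESP stores a facet $F$ as $\mathsf E(F)$ together with an inequality $a_f^Tx\le b_f$ that is a positive multiple of $s_F\ge0$. It stores a ridge $R$ of $F$ as $\mathsf E(R)$ together with an inequality $a_r^Tx\le b_r$ that is valid on $F$ and tight there exactly on $R$. Three subroutines, called oracles, produce these data.

- **Adjacency oracle.** $ADJ(R,F)$ returns the other facet containing $R$.
- **Ridge oracle.** $RDG(F)$ returns each ridge of $F$ once.
- **Shooting oracle.** $SHOOT(P)$ returns some facet, using a random direction drawn from a distribution with a density.

**Algorithm 3.1** ESP, after [9]

1. If $d=1$, proceed as in Section 5.2.1 and stop. Otherwise set $\mathbf L\leftarrow\emptyset$ and $G\leftarrow SHOOT(P)$.
2. Report $G$. For each $R$ in $RDG(G)$, delete the entry of $\mathbf L$ whose ridge has equality set $\mathsf E(R)$ if there is one, and otherwise insert $(R,G)$.
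3. If $\mathbf L$ is empty, stop. Otherwise choose any entry $(R,F)$, set $G\leftarrow ADJ(R,F)$ and go to step 2.

**Theorem 7.** *Let $P$ be a polytope whose projection $Q$ has the origin in its interior. In exact arithmetic, ESP terminates with probability one and reports each facet of $Q$ exactly once, with its equality set. The reported inequalities are therefore an irredundant description of $Q$.*

*Proof.* We use induction on $d$, the case $d=1$ being Section 5.2.1. Let $d\ge2$. The oracles terminate with probability one and meet their specifications by Propositions 8–11, which use the theorem only in dimension $d-1$. By Corollary 5, comparing equality sets is the same as comparing ridges.

We claim that after step 2, the list $\mathbf L$ consists of one entry $(R,F)$ for each ridge $R$ that lies in exactly one reported facet, namely $F$. Indeed, reporting a new facet $G$ affects only the ridges of $G$. By Lemma 2, the number of reported facets containing such a ridge rises from zero to one or from one to two. Step 2 inserts the ridge in the first case and deletes it in the second. The claim in turn makes the next facet found in step 3 a new one, so it holds throughout.

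No facet is reported twice, so the algorithm stops. At that point $\mathbf L$ is empty, so every neighbour of a reported facet has been reported. By Lemma 3, every facet has been reported. □

The adjacency and shooting oracles share an *equality set step*. Each has solved an LP involving some rows of $P$, obtained an optimiser $(x^\star,y^\star)$ and identified the hyperplane of a facet $G$. We call the LP *dual-degenerate* if a second optimiser has the same $x$-component.

- If it is not dual-degenerate, the *short branch* returns those of its rows that are active at $(x^\star,y^\star)$.
- Otherwise, the *long branch* maximises the slack of each of its rows in turn, subject only to those rows and $s_G(x)=0$. It returns the rows whose maximum is zero.

## 4 Adjacency Oracle

Let $G$ be the neighbour of $F$ across $R$, and put $r(x)=b_r-a_r^Tx$. For a fixed $\epsilon>0$, the oracle solves

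$$\max\ a_r^Tx\quad\text{subject to}\quad(x,y)\in T_{\mathsf E(R)},\quad a_f^Tx=b_f(1-\epsilon).\tag{4}$$

The last constraint says that $s_F(x)=\epsilon$. The following proposition shows how any optimiser identifies $G$.

**Proposition 8.** *LP (4) has an optimiser. For any optimiser $z^\star=(x^\star,y^\star)$, the function $r-\epsilon^{-1}r(x^\star)s_F$ is a positive multiple of $s_G$, and the equality set step returns $\mathsf E(G)$. The LP is dual-degenerate if and only if $G$ is degenerate.*

*Proof.* On $H_F$, both $r$ and $s_G$ vanish on the hyperplane spanned by $R$ and are positive on $F\setminus R$. Hence $r=\alpha s_G+\beta s_F$ for some $\alpha>0$ and $\beta\in\mathbb R$.

Let $p$ be a centre of $R$. By Lemmas 2 and 4, $\pi(T_{\mathsf E(R)})$ is the wedge $\{s_F\ge0,\ s_G\ge0\}$. So (4) minimises $\alpha s_G+\beta\epsilon$ subject to $s_G\ge0$ and $s_F=\epsilon$. The value $s_G=0$ is attained, because $H_F$ and $H_G$ are not parallel. Thus $r(x^\star)=\beta\epsilon$, which gives the formula. The optimisers are the points with $s_F=\epsilon$ in

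$$W=\{z\in T_{\mathsf E(R)}\mid s_G(\pi z)=0\}=\{p+\lambda(z-p)\mid z\in\widehat G,\ \lambda\ge0\},$$

where the second equality comes from Lemma 4.

A row of $\mathsf E(R)$ is tight at $p$, so it is tight on $W$ exactly when it is tight on $\widehat G$. Since $\mathsf E(G)\subseteq\mathsf E(R)$, the long branch always returns $\mathsf E(G)$. Also $W\subseteq M_{\mathsf E(G)}$, so the LP is not dual-degenerate when $G$ is non-degenerate.

Suppose, conversely, that the LP is not dual-degenerate. For small $\delta>0$, the point $z=p+\delta(z^\star-p)$ lies in $P$, its projection lies on $G$ alone, and $\operatorname{act}(z)$ is the set returned by the short branch. A second point of $P$ above $\pi z$, dilated about $p$ by the factor $1/\delta$, would be a second optimiser above $x^\star$. So Lemma 6 applies: $G$ is non-degenerate and $\operatorname{act}(z)=\mathsf E(G)$. □

## 5 Ridge Oracle

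Let $\mathsf E=\mathsf E(F)$ and $n=k-\operatorname{rank}D_{\mathsf E}$. By Corollary 5, the set $M_{\mathsf E}$ is parametrised bijectively by

$$x\in H_F,\qquad y=D_{\mathsf E}^\dagger(b_{\mathsf E}-C_{\mathsf E}x)+\mathsf N(D_{\mathsf E})\tilde y,\qquad\tilde y\in\mathbb R^n .$$

Substituting this into the rows outside $\mathsf E$ leaves their slacks unchanged, and describes $\widehat F$ in the form

$$x\in H_F,\qquad Sx+L\tilde y\le t.\tag{5}$$

All these inequalities are strict at a centre of $F$.

### 5.1 Case 1: $n=0$

Here (5) describes $F$ itself, and the oracle only has to remove redundant rows. Each slack $\rho_i(x)=t_i-S_ix$, $i\notin\mathsf E$, is non-negative on $F$ and not identically zero there. Group these rows into classes, with $\Gamma(i)$ the set of rows whose slack is a multiple of $\rho_i$ on $H_F$. For one row $i$ of each class, the oracle solves

$$\min\ \tau\quad\text{subject to}\quad x\in H_F,\quad\rho_i(x)=0,\quad\tau\ge-1,\quad\rho_j(x)\ge-\tau\ \ (j\notin\mathsf E\cup\Gamma(i)).\tag{6}$$

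If the LP is feasible with a negative value, the class is *accepted*. The oracle then returns $\mathsf E\cup\Gamma(i)$ with the inequality $S_ix\le t_i$.

**Proposition 9.** *If $n=0$, the oracle returns each ridge of $F$ once, with its equality set, and nothing else.*

*Proof.* Put $R_i=F\cap\{\rho_i=0\}$. If $\Gamma(i)$ is accepted with optimiser $u$, then $\rho_i=0$ defines a hyperplane of $H_F$, and a neighbourhood of $u$ in that hyperplane lies in $F$. So $R_i$ is a ridge.

Conversely, every ridge of $F$ is some $R_i$ by Proposition 1. It spans the hyperplane $\rho_i=0$ of $H_F$, so the slacks that vanish on it are exactly the multiples of $\rho_i$. Thus $\mathsf E(R_i)=\mathsf E\cup\Gamma(i)$, and the ridge determines its class. The projection of a centre of $R_i$ shows that this class is accepted. □

### 5.2 Case 2: $n>0$

In affine coordinates on $H_F$, system (5) defines a polytope $\widetilde P\subset\mathbb R^{d-1}\times\mathbb R^n$. The oracle maximises the least slack over $\widetilde P$, moves the optimiser to the origin and calls ESP on the result. It adjoins $\mathsf E$ to each equality set returned, and rewrites each inequality in terms of $x$.

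**Proposition 10.** *If $n>0$ and Theorem 7 holds in dimension $d-1$, then with probability one the oracle terminates and returns each ridge of $F$ once, with its equality set, and nothing else.*

*Proof.* The maximal least slack is positive, as a centre of $F$ shows. So the new origin is interior to $\widetilde P$, and its projection is interior to the projection of $\widetilde P$, which is $F$ in the chosen coordinates. The recursive call therefore returns each facet $R$ of $F$ once, with the rows outside $\mathsf E$ that are tight on $\widehat R$. Together with $\mathsf E$, these rows form $\mathsf E(R)$. □

#### 5.2.1 Projection to 1D

If $d=1$, the facets are the two ends of the interval $Q$. ESP finds them by minimising and maximising $x$ over $P$, and applies the equality set step to each. The long branch is correct by the definition of an equality set, and the short branch is correct by Lemma 6.

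## 6 Shooting Oracle

The oracle draws a direction $\gamma\ne0$ and solves

$$\max\ \lambda\quad\text{subject to}\quad(\lambda\gamma,y)\in P.\tag{7}$$

Let $z^\star=(\lambda^\star\gamma,y^\star)$ be the optimiser found, and let $\mathsf B=\operatorname{act}(z^\star)$. If the set $\pi(M_{\mathsf B})$, computed from (2), is a hyperplane, the oracle accepts it and performs the equality set step. Otherwise it draws again.

**Proposition 11.** *Every direction outside a finite union of proper subspaces is accepted, so the first draw succeeds with probability one. An accepted hyperplane is $H_G$ for a facet $G$, and the equality set step returns $\mathsf E(G)$. In that case the LP is dual-degenerate if and only if $G$ is degenerate.*

*Proof.* We have $\lambda^\star>0$, and $x^\star=\lambda^\star\gamma$ lies on at least one facet $G$. By Lemma 4, $x^\star\in\pi(M_{\mathsf B})\subseteq H_G$ for every such $G$.

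If the draw is rejected, then $\dim\pi(M_{\mathsf B})\le d-2$. So $\gamma$ lies in the linear span of $\pi(M_{\mathsf B})$, which is a proper subspace, and there are only finitely many sets $\mathsf B$.

If it is accepted, then $\pi(M_{\mathsf B})=H_G$, so $G$ is the only facet through $x^\star$. The optimisers correspond to the points of $P$ above $x^\star$. Lemma 6 now gives the last claim and the correctness of the short branch. The long branch is correct by definition. □

**Remark 12.** *Randomness can be avoided by trying $\gamma=(1,m,\dots,m^{d-1})$ for $m=1,2,\dots$, since a proper subspace contains at most $d-1$ of these vectors. With this choice ESP always terminates.*

## 7 Complexity Analysis

Let $n_f$ be the number of facets of $Q$, and let $LP(\nu,\mu)$ bound the cost of an LP with at most $\nu$ variables and $\mu$ constraints. As in [9], the solver is taken to report dual degeneracy. The following is the output-sensitive bound [9, (25)].

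**Corollary 13.** *In the setting of Theorem 7, suppose that $d\ge2$ and that every facet of $Q$ is non-degenerate. With probability one, ESP solves at most $(q-k)n_f$ LPs, whose total cost is at most*

$$n_f\big(LP(d+k,q)+(q-k-1)\,LP(d,q-k)\big).$$

*Proof.* Each facet is found by one LP (7) or (4), followed by the short branch. These LPs have at most $q$ constraints; in (4), $\mathsf E(R)$ omits some row because $T_{\mathsf E(R)}$ is unbounded.

Each facet also causes one call to the ridge oracle, in Case 1. By (3), $|\mathsf E|\ge\operatorname{rank}A_{\mathsf E}=k+1$, so this call solves at most $q-k-1$ LPs (6). In coordinates on $H_F$, each has $d$ variables and at most $q-k$ constraints. □

The remaining work per facet is linear algebra and at most $q$ list updates. It is polynomial in $q$, $d$ and $k$ if $\mathbf L$ is stored as a trie indexed by equality sets.

**Remark 14.** *If the solver does not report dual degeneracy, one more LP per facet decides it. Let $\mathsf B\supseteq\mathsf E(G)$ be the set that the short branch would return. Then $G$ is non-degenerate exactly when $\operatorname{rank}D_{\mathsf B}=k$ and $\mathsf B=\mathsf E(G)$. The latter holds exactly when the total slack of $\mathsf B$ has maximum zero on $\widehat G$.*

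## 8 Conclusion

We have proved that ESP, with the corrections of Appendix B, finds each facet of the projection exactly once. Termination follows from a list invariant, completeness from one chord, and the correctness of the oracles from local cones and linear algebra. Degenerate input is covered by the same proof, although the bound of Section 7 is claimed only for non-degenerate facets.

## A Projection of General Polytopes

Let $P$ be any non-empty polytope. Maximising each slack gives the set $\mathsf B$ of rows that are tight on all of $P$. By averaging, some $p\in P$ makes all other rows strict, and one more LP finds such a point. A neighbourhood of $p$ in $M_{\mathsf B}$ lies in $P$, so $\pi p$ is interior to $Q$ relative to $\pi(M_{\mathsf B})$.

If $\pi(M_{\mathsf B})$ is a point, it equals $Q$. Otherwise substitute $x=\pi p+Vx'$, where the columns of $V$ form a basis for the directions of $\pi(M_{\mathsf B})$. The resulting polytope in $(x',y)$ satisfies the hypothesis of Theorem 7. Its reported inequalities, rewritten in terms of $x$ and joined to the equations (2), describe $Q$.

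## B Corrections to the Printed Algorithm

The items below refer to the version of [9] dated March 15, 2004. Later versions may differ.

1. In [9, (11)] and [9, Algorithm 4.1], the new hyperplane should be $(a_r+\gamma a_f)^Tx=b_r+\gamma b_f$. This is the form for which [9, (10)] computes $\gamma$.
2. In [9, (17)], the rows to be made strict are those outside the class of $i$, as the text following it indicates. Each class must be reported only once, with $\mathsf E$ adjoined.
3. The factor $\operatorname{sign}b_r$ in [9, (22)] must be dropped. For the edge from $(1,1)$ to $(2,1)$, the ridge $(1,1)$ has the inequality $-x_1\le-1$, and reversing it makes LP (4) unbounded. The rest of that normalisation only rescales the inequality on $H_F$ by a positive factor, and is harmless.
4. The translation in [9, Appendix C] should be by $-(x_0,y_0)$.
5. In [9], dual degeneracy means that the optimiser is not unique. For $d\ge3$ this always happens in (4), because an optimiser can be moved parallel to the ridge. Our definition ignores that freedom, and it makes [9, Remark 33] hold. The long branch is always correct, so Theorem 7 holds under either definition.
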